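# AURC Fine-Tuning Converges for Every Labeling Exactly When There Are Two Classes and Spherical Features

Claude

*Autonomous unpublished manuscript*

## Abstract

The area under the risk-coverage curve (AURC) is a risk reweighted by confidence ranks, and its plug-in estimators are used as fine-tuning losses. We ask which feature distributions guarantee that this fine-tuning converges, whatever the labels. We answer the question for a linear softmax layer whose features have a smooth, positive, rapidly decaying density $p$ in dimension $d\ge3$. The guarantee holds if and only if there are two classes and $p(x)+p(-x)$ is radial. In that case we identify the function that training optimizes, which is not the AURC. In every other case, some smooth labeling keeps the trajectory from the cross-entropy optimum bounded and away from all stationary points. With two classes, every non-spherical distribution admits an attracting cycle, and admits chaos if $d\ge4$. This includes every anisotropic Gaussian. The results hold for all batch sizes $n\ge2$ and for vanishing learning rates.

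## 1 Introduction

A classifier that refers doubtful cases to a human is useful when its mistakes receive low confidence. The AURC (Geifman et al., 2019) measures this by averaging the selective risk over all coverages. Zhou et al. (2024) showed that its population value is $\mathbb E[\alpha(X)\ell(f(X),Y)]$, where $\alpha=-\ln(1-G)$ and $G$ is the rank percentile of the confidence score function (CSF). They derived plug-in estimators and used them to fine-tune pre-trained classifiers.

Their statistical analysis concerns a fixed model. During training the ranks change with the model. Within a batch, however, they are locally constant, so the gradient does not record this change. The expected gradient of an estimator therefore need not be the gradient of its expectation.

This raises a question: *on which features is AURC fine-tuning guaranteed to settle?* When only the last layer is trained, the feature distribution is fixed and can be examined without labels. For ordinary cross-entropy (CE) training, convexity gives the guarantee for all features.

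We characterize the feature distributions that retain the guarantee under rank weighting. The main tool describes vector fields that can be produced by changing only the labels, in terms of the regression curves $s\mapsto\mathbb E[X\mid\theta\cdot X=s]$. For two classes we also determine when preconditioning restores convergence, and we find rank weights that do descend the AURC on isotropic Gaussian features.

## 2 Related Work

**Training with AURC.** Franc et al. (2023) introduced the SELE score to learn a CSF for a fixed classifier. The closest work to ours is Zhou et al. (2024), who train the classifier itself and report empirical gains. Their weights have since been used as rewards for language models (Luo et al., 2026). Zhou et al. (2025) differentiate through smoothed ranks, which gives a different update from the one studied here. We know of no convergence theorem for the update with exact ranks. When the weights increase with the rank of a convex *loss*, the objective is a convex spectral risk (Mehta et al., 2023) and the difficulty does not arise.

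**Non-gradient learning dynamics.** Burges et al. (2006) asked when rank-dependent updates are gradients, and Perdomo et al. (2020) separated stable points from optima when the data depend on the model. Non-gradient updates have recently been found in other training rules (Peng et al., 2026), including an example with a Hopf bifurcation (arXiv:2612.50673). Complicated dynamics are known for designed games (Andrade et al., 2021) and for logistic regression with large steps (Meng et al., 2024). Those constructions choose the problem instance. Here the feature distribution is given, and we obtain a necessary and sufficient condition on it.

**Techniques.** The idea of realizing prescribed equations inside a restricted family of systems comes from work on parabolic equations (Fiedler and Poláčik, 1990; Poláčik, 1991). The characterization of spherical distributions by conditional means is due to Eaton (1986).

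## 3 Convergence of AURC Fine-Tuning

### 3.1 Problem Setting

Let $X\in\mathbb R^d$ have a *regular* density $p$, meaning a positive Schwartz function. Finite mixtures of nondegenerate Gaussians are examples. A *labeling* $q(x)$ is the conditional distribution of the label over $k$ classes.

The model is $f_\Theta(x)=\operatorname{softmax}(\Theta x)$. The rows $\theta_1,\dots,\theta_k$ of $\Theta$ sum to zero, and training preserves this. The loss $\ell$ is CE, and the *CE optimum* is the minimizer of its population risk. The CSF $g_\Theta$ is the maximum softmax probability, with percentile $G_\Theta(x)=\Pr(g_\Theta(X)\le g_\Theta(x))$.

On an i.i.d. batch of size $n\ge2$ with ascending confidence ranks $r_i$, the training loss is

$$\widehat L(\Theta)=\frac1n\sum_{i=1}^n c_{r_i}\,\ell(f_\Theta(X_i),Y_i),\qquad 0<c_1<\dots<c_n .$$

This covers both estimators of Zhou et al. (2024), namely $c_r=H_n-H_{n-r}$ with harmonic numbers $H_n$, and $c_r=-\ln(1-\frac r{n+1})$. It also covers SELE, with $c_r=r/n$.

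For $\Theta\ne0$, the score strictly increases along almost every ray from the origin. Ties therefore have probability zero, and the ranks are almost surely locally constant in $\Theta$. Given $X_i$, the variable $r_i-1$ is $\operatorname{Bin}(n-1,G_\Theta(X_i))$. Hence the mean update is

$$F(\Theta)=-\mathbb E\nabla\widehat L(\Theta)=\mathbb E\big[w(G_\Theta(X))\,(q(X)-f_\Theta(X))\,X^\top\big],\tag{1}$$

where $w(\beta)=\mathbb E\,c_{1+\operatorname{Bin}(n-1,\beta)}$. This Bernstein polynomial satisfies $w>0$ and $w'>0$ on $[0,1]$. We study the flow $\dot\Theta=F(\Theta)$ and return to stochastic iterates in Section 4.

**Definition 3.1 (Convergence).** Fine-tuning is *convergent* if every trajectory that stays in a compact subset of $\{\Theta\neq0\}$ has only zeros of $F$ as limit points.

Every gradient flow has this property. We call $p$ *spherical* if its symmetrization $\bar p(x)=\frac12(p(x)+p(-x))$ depends only on $|x|$.

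**Theorem 3.2 (Characterization).** *Let $d\ge3$, $k\ge2$ and $n\ge2$, and let $p$ be regular. Fine-tuning is convergent for every labeling if and only if $k=2$ and $p$ is spherical. In every other case there is a smooth labeling for which the trajectory from the CE optimum stays in a compact subset of $\{\Theta\ne0\}$ containing no zero of $F$.*

The theorem follows from Propositions 3.3, 3.7 and 3.8.

### 3.2 Two Classes and Spherical Features

For $k=2$, write $\theta=\theta_1=-\theta_2$, take $Y\in\{\pm1\}$, and let $q(x)=\mathbb E[Y\mid X=x]$. After doubling the speed of the flow, Eq. (1) becomes

$$F(\theta)=\mathbb E\big[w(G_\theta(X))\,(q(X)-\tanh(\theta\cdot X))\,X\big],\qquad G_\theta(x)=\Pr(|\theta\cdot X|\le|\theta\cdot x|).\tag{2}$$

Let $e$ be a unit vector and $\theta=\tau e+v$, with $\tau>0$ and $v\perp e$. The density of $\theta\cdot X$ is

$$p_\theta(s)=\frac1\tau\int_{e^\perp}p\Big(\frac{s-v\cdot\xi}{\tau}\,e+\xi\Big)\,d\xi.\tag{3}$$

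It is positive and smooth, and it decays rapidly in $s$ with all its derivatives, locally uniformly in $\theta$. Thus $\theta\mapsto G_\theta(x)$ is locally Lipschitz with constant $O(1+|x|)$, and it is $C^1$ where $\theta\cdot x\ne0$. By dominated convergence, $F$ is $C^1$ away from the origin for every labeling.

If $p$ is spherical and $\omega=\theta/|\theta|$, then $w(G_\theta(x))=a(\omega\cdot x)$ for a fixed even function $a$.

**Proposition 3.3 (The function being optimized).** *Let $k=2$ and let $p$ be spherical. On the unit sphere define*

$$\Psi(\omega)=\mathbb E\Big[Y\int_0^{\omega\cdot X}a(s)\,ds\Big].$$

*For every labeling, $\dot\omega=\nabla\Psi(\omega)/|\theta|$, where the gradient is taken on the sphere. Moreover, fine-tuning is convergent.*

*Proof.* Put $Z=\omega\cdot X$ and $\rho=|\theta|$, and let $\Pi$ project onto $\omega^\perp$. The integrand of $\mathbb E[a(Z)\tanh(\rho Z)\Pi X]$ is even in $X$. We may therefore compute this expectation under $\bar p$, where it vanishes by reflection in $\omega^\perp$ with $Z$ held fixed. This gives

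$$\rho\,\dot\omega=\mathbb E[Ya(Z)\Pi X]=\nabla\Psi(\omega),\qquad \dot\rho=\mathbb E[a(Z)Z(Y-\tanh(\rho Z))].$$

Hence $\frac d{dt}\Psi=|\nabla\Psi|^2/\rho\ge0$.

Consider a trajectory as in Definition 3.1. Its limit set is compact and invariant, and $\Psi$ is constant there. Along any orbit in that set, $\omega$ is therefore constant. The radius $\rho$ then solves a scalar autonomous equation for all real times and stays in a compact subset of $(0,\infty)$. A nonconstant solution would join two distinct zeros of the right side. That side is strictly decreasing in $\rho$, so the orbit is stationary. ∎

The next result compares $\Psi$ with the AURC. Let $\lambda$ be the hazard rate of $|Z|$ for a standard normal $Z$.

**Proposition 3.4 (Weights that descend the AURC).** *Let $k=2$ and $X\sim N(0,I)$, and evaluate the population AURC with 0/1 loss.*

1. *If the weight $a(z)$ in Eq. (2) is replaced by $\lambda(|z|)$, the AURC is nonincreasing along the flow for every labeling.*
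2. *For any batch weights $c_r$, there is a labeling for which the AURC strictly increases as fine-tuning leaves the CE optimum.*

*Proof.* Here $\alpha=\int_0^{|Z|}\lambda$ and $\mathbb E\alpha=1$, and the error indicator is $(1-Y\operatorname{sign}Z)/2$. Therefore

$$\mathrm{AURC}(\omega)=\frac12-\frac12\,\mathbb E\Big[Y\int_0^Z\lambda(|s|)\,ds\Big].$$

The computation in Proposition 3.3 now proves the first claim.

For the second, the functions $1$, $a$ and $\lambda(|\cdot|)$ are linearly independent, because $a$ is bounded and nonconstant while $\lambda$ is unbounded. Choose a small, even, compactly supported function $b$ with

$$\mathbb E\,b(Z)=0,\qquad \mathbb E[b(Z)a(Z)]>0>\mathbb E[b(Z)\lambda(|Z|)].$$

For orthonormal $\omega$ and $\nu$, set $q(x)=\tanh(\omega\cdot x)+b(\omega\cdot x)\operatorname{sign}(\nu\cdot x)$. The CE gradient vanishes at $\theta=\omega$. At that point,

$$\frac d{dt}\mathrm{AURC}=-\frac1\pi\,\mathbb E[b(Z)a(Z)]\;\mathbb E[b(Z)\lambda(|Z|)]>0.\qquad∎$$

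The weight $\lambda$ is itself a function of the population rank. At high ranks it grows like $\sqrt{2\alpha}$.

### 3.3 Vector Fields Produced by Labels

The binary labelings constructed from now on are odd. For such labelings, Eq. (2) and the CE gradient depend on $p$ only through $\bar p$. We therefore assume that $p$ is even in this subsection and the next. For $s>0$, define

$$A(\theta,s)=w\big(\Pr(|\theta\cdot X|\le s)\big),\qquad m_\theta(s)=\mathbb E[X\mid\theta\cdot X=s].$$

Since $\nabla_\theta\Pr(\theta\cdot X\le s)=-p_\theta(s)m_\theta(s)$, we have

$$A_s:=\partial_sA>0,\qquad\nabla_\theta A=-A_s\,m_\theta(s),\qquad A(c\theta,cs)=A(\theta,s)\ \text{ for }c>0.\tag{4}$$

Fix a unit vector $e$ and a closed ball $D$ centered at $e$ in the hyperplane $e+e^\perp$. By Eq. (3), the following limits hold in $C^1(D)$:

$$A\to w(0)\ \text{ as }s\downarrow0,\qquad A\to w(1)\ \text{ as }s\to\infty,\qquad sA_s\to0\ \text{ at both ends}.\tag{5}$$

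Let $\mathcal U$ be the space of odd, smooth, compactly supported functions $u$ with $\mathbb E[u(X)X]=0$. Adding such a function to a labeling leaves the CE gradient unchanged. It changes $F$ by

$$Lu(\theta)=\mathbb E[w(G_\theta(X))\,u(X)X].$$

Let $\mathcal W$ be the closure of $L\mathcal U$ in $C^1(D;\mathbb R^d)$. For a function $Q$ on $D$, write $\widetilde Q(\theta)=(\theta\cdot e)\,Q(\theta/(\theta\cdot e))$ for its homogeneous extension of degree one.

**Proposition 3.5 (Attainable fields).** *For every smooth $Q$ on $D$ and every $s>0$, the space $\mathcal W$ contains $\nabla\widetilde Q$ and $\theta\mapsto Q(\theta)m_\theta(s)$.*

*Proof.* By the Hahn–Banach theorem, it suffices to show that every continuous linear functional $T$ that vanishes on $L\mathcal U$ also vanishes on these fields.

The open cone $\mathcal C=\{x:\theta\cdot x>0\text{ for all }\theta\in D\}$ contains the positive multiples of $e$. The function $K(x)=T\big(\theta\mapsto A(\theta,\theta\cdot x)\,x\big)$ is smooth on $\mathcal C$. Taking $u$ supported in $\mathcal C\cup-\mathcal C$ shows that $\int K\psi=0$ for all $\psi\in C_c^\infty(\mathcal C)$ with $\int x\psi=0$. Consequently, $K$ is a linear function of $x$.

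Define

$$J_Q(s)=T\big(A\,\nabla\widetilde Q+sA_s\,Q\,e\big).$$

For $Q=1$ we have $J_Q(s)=\frac d{ds}K(se)$, which is constant. Now let $Q=(\theta\cdot\xi)^j$, with $\xi\perp e$ and $j\ge1$. On $D$,

$$\nabla\widetilde Q=j(\theta\cdot\xi)^{j-1}\xi-(j-1)Qe.$$

Leibniz's rule gives

$$J_Q^{(j-1)}(s)=T\big(j(\theta\cdot\xi)^{j-1}\partial_s^{j-1}A\;\xi+sQ\,\partial_s^jA\;e\big)=\partial_t^jK(se+t\xi)\big|_{t=0}.$$

The right side does not depend on $s$, so $J_Q$ is a polynomial in every case. By Eq. (5), its limits at $0$ and $\infty$ are $w(0)T(\nabla\widetilde Q)$ and $w(1)T(\nabla\widetilde Q)$. A polynomial with a finite limit at infinity is constant. Since $w(0)\ne w(1)$, we conclude that

$$T(\nabla\widetilde Q)=0,\qquad J_Q\equiv0.\tag{6}$$

Powers of linear forms span the polynomials, which are dense in $C^2(D)$. Thus Eq. (6) holds for all smooth $Q$.

Finally, by Eq. (4) the homogeneous extension of $QA(\cdot,s)$ is $\widetilde Q(\theta)A(\theta,s\,\theta\cdot e)$. Its gradient on $D$ is

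$$A\,\nabla\widetilde Q+sA_s\,Q\,e-QA_s\,m_\theta(s).$$

The two parts of Eq. (6) together give $T(QA_s\,m_\theta(s))=0$. Replacing $Q$ by $Q/A_s$ finishes the proof. ∎

Extend the members of $\mathcal W$ to be constant along rays, as $Lu$ is. Let

$$\Sigma(\theta)=\mathbb E[w(G_\theta(X))XX^\top].$$

This matrix is positive definite and constant along rays. The substitution in Eq. (3) shows that it is smooth.

**Proposition 3.6 (Weak signal limit).** *Let $W\in\mathcal W$ and $\theta_0\ne0$. On compact subsets of the cone over $D$, with the origin removed, the field*

$$W(\theta)+\Sigma(\theta)(\theta_0-\theta)\tag{7}$$

*is a $C^1$ limit of fields $F(\varepsilon\theta)/\varepsilon$, each coming from a smooth labeling with CE optimum $\varepsilon\theta_0$. The scales $\varepsilon$ can be taken arbitrarily small.*

*Proof.* Choose $u\in\mathcal U$ with $Lu$ close to $W$, and set $q(x)=\tanh(\varepsilon\theta_0\cdot x)+\varepsilon u(x)$. Since $u$ has compact support, $|q|<1$ for small $\varepsilon$. The CE risk is strictly convex, and its gradient vanishes at $\varepsilon\theta_0$. Moreover,

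$$\frac{F(\varepsilon\theta)}\varepsilon=Lu(\theta)+\mathbb E\Big[w(G_\theta(X))\,\frac{\tanh(\varepsilon\theta_0\cdot X)-\tanh(\varepsilon\theta\cdot X)}\varepsilon\,X\Big].$$

We have $|\tanh z-z|\le|z|^3$ and $|\tanh'z-1|\le z^2$. Together with the Lipschitz bound on $G_\theta$, these show that the expectation tends to $\Sigma(\theta)(\theta_0-\theta)$ in $C^1$. ∎

### 3.4 Two Classes and Non-Spherical Features

An *attracting cycle* means a nonconstant hyperbolic attracting periodic orbit. A *horseshoe* means a compact hyperbolic set on which the flow is a suspension of the two-symbol shift. A horseshoe implies positive topological entropy. We use two standard facts.

**(F1)** Attracting cycles and horseshoes persist under perturbations that are $C^1$-small on a neighborhood of them. Points of the original cycle lie in the basin of the perturbed cycle (see Katok and Hasselblatt, 1995).

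**(F2)** Let $Z_0$ and $Z_1$ be smooth fields. Suppose $Z_0$ vanishes on a hypersurface, at each point of which its linearization has a negative eigenvalue. The *reduced field* is the projection of $Z_1$ onto the hypersurface along that eigendirection. Near any compact part of the hypersurface, $Z_0+\delta Z_1$ has an exponentially attracting, locally invariant hypersurface for small $\delta>0$. The field on it, divided by $\delta$, tends in $C^1$ to the reduced field (Fenichel, 1979, Theorem 9.1). In particular, attracting cycles and horseshoes of the reduced field give nearby ones of $Z_0+\delta Z_1$.

**Proposition 3.7 (Cycles and chaos).** *Let $k=2$ and $d\ge3$, and suppose $p$ is not spherical. For some smooth labeling, the trajectory from the CE optimum converges to an attracting cycle. If $d\ge4$, some smooth labeling produces a horseshoe.*

*Proof.* **Step 1: choosing a direction.** Let $M_\theta=\operatorname{span}\{m_\theta(s):s>0\}$. Suppose $M_\theta=\mathbb R\theta$ for all $\theta\neq0$. Then the gradient $i\,\mathbb E[Xe^{i\theta\cdot X}]$ of the characteristic function is everywhere parallel to $\theta$, so $p$ is radial. This is Eaton's (1986) criterion. We can therefore fix a unit vector $e$ with $M:=M_e\ne\mathbb Re$.

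Write $\Sigma=\Sigma(e)$ and $\Sigma e=he+\eta$, with $h>0$ and $\eta\perp e$. Conditioning on $e\cdot X$ shows that $\Sigma e\in M$.

**Step 2: magnifying near $e$.** Put $\theta=e+\sigma\zeta$, where $\zeta=\tau e+v$ and $v\perp e$. Given smooth functions $P$ and $Q_i$ on $e^\perp$, define

$$P_\sigma(e+v)=\sigma^2P(v/\sigma),\qquad Q_{i,\sigma}(e+v)=\sigma Q_i(v/\sigma).$$

Proposition 3.5 lets us take $W=\nabla\widetilde P_\sigma+\sum_iQ_{i,\sigma}m_\theta(s_i)$ and $\theta_0=e$ in Eq. (7). The ray through $\theta$ meets $D$ at $e+\sigma v/(1+\sigma\tau)$. As $\sigma\to0$, the field in the coordinate $\zeta$ therefore converges locally in $C^1$ to

$$-\Sigma\zeta+\nabla P(v)+\sum_iQ_i(v)m_e(s_i).$$

The last sum can be any smooth map $R:e^\perp\to M$. Also, $\Sigma v=(\eta\cdot v/h)\Sigma e+Sv$ for a symmetric operator $S$ on $e^\perp$. These two terms can be absorbed into $R$ and $\nabla P$. By Proposition 3.6, every system

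$$\dot\zeta=-\tau\,\Sigma e+\nabla P(v)+R(v)\tag{8}$$

is thus a local $C^1$ limit of translated and dilated fine-tuning flows whose CE optimum is at $\zeta=0$.

This family of systems is closed under translation, because $\Sigma e\in M$. Any cycle can therefore be moved to pass through $0$. By (F1), it remains to find an attracting cycle and a horseshoe in Eq. (8).

**Step 3: realizing a scalar equation.** Consider

$$x^{(N)}=\kappa x+\varphi(x',\dots,x^{(N-1)}),\qquad(N,\kappa)=(2,-1)\text{ or }(3,1),\tag{9}$$

where $\varphi$ is smooth and $N\le d-1$. Write it as $\dot y=V(y)$ for $y=(x,\dots,x^{(N-1)})$, and let $b_1,\dots,b_N$ be the standard basis.

Let $C$ be the companion matrix with eigenvalues $2,\frac12$ if $N=2$, and $2,1,\frac12$ if $N=3$. Then

$$Cb_1=\kappa b_N,\qquad V(y)=Cy+\psi(y)b_N,$$

where $\psi$ is smooth and does not depend on $y_1$.

The matrix $C$ is self-adjoint for an inner product that makes its eigenvectors orthogonal. After scaling this inner product, we can identify $\mathbb R^N$ isometrically with a subspace of $e^\perp$, sending one chosen basis vector to any chosen nonzero vector. In both cases below, the remaining coordinates $v_\perp$ decouple and contract once $-|v_\perp|^2/2$ is added to $P$. We omit them.

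*Case $\eta=0$.* Then $e\in M$, so $M$ contains a nonzero vector orthogonal to $e$. Identify it with $b_N$. Taking $P=\frac12v\cdot Cv$ and $R=\psi(v)b_N$ gives

$$\dot\tau=-h\tau,\qquad\dot v=V(v).$$

*Case $\eta\ne0$.* Identify $b_1$ with $\eta/h$, so that $\Sigma e=h(e+b_1)$. Take $P=\frac\delta2v\cdot Cv$ and $R=\kappa\psi(v)\Sigma e$. Set $y=v-\tau b_1$, and note that $\psi(y)=\psi(v)$. Eq. (8) becomes

$$\dot\tau=-h(\tau-\kappa\psi(y)),\qquad\dot y=\delta\,C(y+\tau b_1).$$

Fact (F2) applies to the hypersurface $\tau=\kappa\psi(y)$. Its reduced field is $Cy+\psi(y)b_N=V(y)$.

In both cases, Eq. (8) inherits an attracting cycle or a horseshoe from Eq. (9). For $N=2$, Rayleigh's equation $x''=-x+\mu(x'-x'^3)$ has an attracting cycle for small $\mu>0$. For $N=3$, Proposition A.1 provides a horseshoe. ∎

### 3.5 Three or More Classes

With a third class, the confidence in one class can drive the parameters of another. Symmetry of the features then no longer helps.

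**Proposition 3.8 (Failure for all features).** *Let $k\ge3$ and $d\ge3$, and let $p$ be regular. For some smooth labeling, every trajectory from the CE optimum stays in a compact subset of $\{\Theta\ne0\}$ on which $F$ has no zero.*

*Proof.* **Step 1: the weak signal limit.** Let the rows $e_1,\dots,e_k$ of $\Theta_0$ be unit vectors forming a regular polygon centered at the origin. Let $\nu$ be a unit vector orthogonal to their plane. Use labelings

$$q=f_{\varepsilon\Theta_0}+\varepsilon u,$$

where $u:\mathbb R^d\to\mathbb R^k$ is smooth and compactly supported, its coordinates sum to zero, and $\mathbb E[u(X)X^\top]=0$. For small $\varepsilon$ these are valid labelings with CE optimum $\varepsilon\Theta_0$.

As $\varepsilon\to0$, the score $(k\,g_{\varepsilon\Theta}(x)-1)/\varepsilon$ tends to $\max_j\theta_j\cdot x$, locally uniformly in $\Theta$. The limit has no atoms for $\Theta$ near $\Theta_0$. The weight $w(G_{\varepsilon\Theta}(x))$ therefore tends, locally uniformly in $\Theta$, to

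$$a_\Theta(x)=A\big(\Theta,\max_j\theta_j\cdot x\big),\qquad A(\Theta,s)=w\big(\Pr(\max_j\theta_j\cdot X\le s)\big),$$

and $A$ is continuous. By dominated convergence, uniformly near $\Theta_0$,

$$\frac{F(\varepsilon\Theta)}{\varepsilon}\to\mathbb E[a_\Theta(X)u(X)X^\top]-(\Theta-\Theta_0)\Sigma(\Theta),\qquad\Sigma(\Theta)=\tfrac1k\mathbb E[a_\Theta(X)XX^\top].$$

**Step 2: polynomial forcing.** Put $\Theta=\Theta_0+\sigma\zeta$, with rows $\zeta_j$. Fix a class $j$ and an integer $m\ge0$, and write $x=se_j+\xi$ with $\xi\perp e_j$.

The function $A(\Theta_0,\cdot)$ is bounded and nonconstant on $(0,\infty)$, so it is not a polynomial. Hence there is $\chi\in C_c^\infty(0,\infty)$ with

$$\int\chi=0,\qquad\int A(\Theta_0,s)\chi^{(m)}(s)\,ds=(-1)^m\,m!.$$

Choose $\psi\in C_c^\infty(e_j^\perp)$ such that, for every polynomial $Q$ of degree at most $m+1$, the integral $\int Q\psi$ is the coefficient of $t^{m+1}$ in $Q(t\nu)$. These finitely many moments can be prescribed on an arbitrarily small ball about $0$.

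Let $u_{j,m}(x)=\chi(s)\psi(\xi)/p(x)$. Then $\mathbb E[u_{j,m}(X)X]=0$. If the ball is small enough, class $j$ has the largest logit on the support of $u_{j,m}$ for all $\Theta$ near $\Theta_0$.

Write $\zeta_j=\tau e_j+v$ with $v\perp e_j$. Substituting $z=\theta_j\cdot x$, so that $s=(z-\sigma v\cdot\xi)/(1+\sigma\tau)$, gives

$$\mathbb E[a_\Theta(X)u_{j,m}(X)X]=\frac1{1+\sigma\tau}\int A(\Theta,z)\int\chi(s)\psi(\xi)(se_j+\xi)\,d\xi\,dz.$$

By Taylor's theorem and the moment conditions, the inner integral equals

$$\frac{(-\sigma)^m}{m!}\chi^{(m)}(z)\,(\nu\cdot\zeta_j)^m\,\nu+O(\sigma^{m+1}),$$

and it vanishes outside a fixed bounded range of $z$. Therefore, locally uniformly in $\zeta$,

$$\sigma^{-m}\,\mathbb E[a_\Theta(X)u_{j,m}(X)X]\to(\nu\cdot\zeta_j)^m\,\nu.\tag{10}$$

**Step 3: a trapping region.** Set $y=(1+\nu\cdot\zeta_1,\ \nu\cdot\zeta_2)$ and

$$V(y)=(y_1-y_1^3-2y_2,\ \ y_2-y_2^3+2y_1).$$

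Take the first two coordinates of $u$ to be linear combinations of the functions $\sigma^{1-m}u_{j,m}$ with $j\le2$ and $m\le3$. Take the third coordinate to be minus their sum, and the others to be zero. Choose $\sigma$ small and then $\varepsilon$ small. By Eq. (10), for any $\gamma>0$ we can approximate the following system uniformly on compact sets, with $\Sigma=\Sigma(\Theta_0)$:

$$\dot\zeta_j=-\Sigma\zeta_j+\gamma V_j(y)\,\nu\quad(j=1,2),\qquad\dot\zeta_j=-\Sigma\zeta_j\quad(j\ge4).$$

The third row is determined by the zero-sum constraint.

Let $\Pi$ project onto $\nu^\perp$, and consider the compact set

$$\mathcal K=\{\tfrac12\le|y|\le2,\quad|\Pi\zeta_1|,|\Pi\zeta_2|\le R,\quad|\zeta_j|\le1\text{ for }j\ge4\}.$$

It contains $\zeta=0$ in its interior. Since $\Sigma$ is positive definite, the field points strictly inward on the last two kinds of faces once $R$ is large, independently of $\gamma$.

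On $\mathcal K$ we have $\dot y=\gamma V(y)+O(1)$. The quantity $y\cdot V=|y|^2-y_1^4-y_2^4$ is positive at $|y|=\frac12$ and negative at $|y|=2$. Furthermore,

$$y_1V_2-y_2V_1\ge2|y|^2-\tfrac14|y|^4\ge|y|^2\quad\text{on }\mathcal K.$$

For large $\gamma$, the field therefore points strictly inward on every face, and the angular velocity of $y$ is positive throughout $\mathcal K$. These strict inequalities survive uniform approximation. Every trajectory from the CE optimum thus remains in $\mathcal K$, where the field never vanishes. For small $\sigma$, this set excludes $\Theta=0$. ∎

## 4 Consequences for Training

Throughout this section, $k=2$, $d\ge3$ and $p$ is regular. We call $p$ *elliptical* if some invertible linear image of $X$ is spherical.

**Proposition 4.1 (Preconditioning).** *There is a label-independent, symmetric positive definite $C^1$ matrix field $B$ on $\mathbb R^d$ that makes $\dot\theta=B(\theta)F(\theta)$ convergent for every labeling if and only if $p$ is elliptical. In that case $B=\mathbb E[XX^\top]^{-1}$ works.*

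*Proof.* The substitution $\theta=B(0)^{1/2}\vartheta$ replaces $X$ by $B(0)^{1/2}X$ and reduces to the case $B(0)=I$. For elliptical $p$ and the stated constant $B$, Proposition 3.3 then applies.

Conversely, $B(\varepsilon\theta)\to I$ in $C^1$ on compact sets, so Proposition 3.6 also holds for $BF$. The proof of Proposition 3.7 then gives a cycle unless the transformed features are spherical. ∎

In particular, natural gradient descent does not restore the guarantee on non-elliptical features. The cycles in Proposition 3.7 lie in a narrow cone. The next result shows that cycles can be wide even when the features are nearly spherical.

**Proposition 4.2 (Wide cycles near the Gaussian).** *Let $\Gamma$ be a smooth embedded closed curve in an open hemisphere of the unit sphere. There are mixtures of $d$ Gaussians $N(\mu_j,I)$ with arbitrarily small means for which the following holds. For suitable smooth labelings, the trajectory from the CE optimum converges to a cycle whose direction traces a curve arbitrarily close to $\Gamma$.*

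*Proof.* Choose $e$ and $D$ so that the interior of the cone over $D$ contains $\Gamma$. Choose linearly independent $\mu_j$ close to $je$, so that $0<\theta\cdot\mu_1<\dots<\theta\cdot\mu_d$ on $D$. Shrink them by any common factor and take the equal mixture.

For a unit vector $\theta$ in the cone, put $t_j=\theta\cdot\mu_j$. Under the symmetrized distribution, $m_\theta(s)$ is a positive multiple of

$$\sum_j\sum_\pm\exp(-t_j^2/2\pm t_js)\,\big(s\theta\pm(\mu_j-t_j\theta)\big).$$

The functions $\exp(\pm t_js)$ and $s\exp(\pm t_js)$ are linearly independent. A vector orthogonal to $M_\theta$ is therefore orthogonal to every $\mu_j$, so $M_\theta=\mathbb R^d$. By Proposition 3.5 and a partition of unity, $\mathcal W$ contains every smooth field on $D$.

Using a tubular neighborhood, choose a tangent field $V$ on the sphere that has $\Gamma$ as an attracting cycle. With $\omega=\theta/|\theta|$, take $W=\delta V(\omega)+\Sigma(\omega)(\omega-\theta_0)$. Eq. (7) becomes

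$$\delta V(\omega)-(|\theta|-1)\Sigma(\omega)\omega.$$

At $\delta=0$ this field vanishes on the unit sphere, with transverse eigenvalue $-\omega\cdot\Sigma(\omega)\omega<0$. Fact (F2) gives an attracting cycle near $\Gamma$, which does not depend on $\theta_0$. Choose $\theta_0$ on this cycle, and apply Proposition 3.6 and (F1). ∎

**Proposition 4.3 (Stochastic iterates).** *Suppose the trajectory from the CE optimum converges to an attracting cycle. Run SGD on $\widehat L$ from that optimum, with fresh batches and step sizes $1/(t+t_0)$. With probability tending to one as $t_0\to\infty$, the set of limit points of the iterates is the whole cycle.*

*Proof.* The batch gradient is bounded by a constant times $\sum_i|X_i|$. The accumulated noise is therefore a martingale with total variance $O(1/t_0)$. It converges almost surely, and by Doob's inequality its supremum is at most $t_0^{-1/4}$ with probability $1-O(t_0^{-1/2})$.

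Choose $\epsilon$ so that the closed $2\epsilon$-neighborhood of the cycle lies in its basin. Choose $T$ so that the time-$T$ flow sends this neighborhood and the initial point into the $\epsilon$-neighborhood.

On the event above, Gronwall's inequality compares the interpolated iterates with the flow over successive windows of length $T$. For large $t_0$ the errors stay below $\epsilon$, and they tend to zero. The iterates thus remain in a compact subset of the basin and form an asymptotic pseudotrajectory. The limit set of such a path is nonempty, compact and invariant (Benaïm, 1999, Proposition 4.1 and Theorem 5.7). The only such subset of the basin is the cycle. ∎

## 5 Conclusion and Future Work

For a linear softmax layer on regular features in dimension at least three, AURC fine-tuning converges for all labelings exactly when there are two classes and the features are spherical. With two classes, preconditioning extends the guarantee to elliptical features and no further. Even on isotropic Gaussian features, the weights that estimate the AURC differ from the weights that descend it.

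These are worst-case statements about labels. Our nonconvergent examples are misspecified and have weak signal, so they do not contradict the empirical gains reported by Zhou et al. (2024). We have not classified the case $d=2$, or treated deep networks or smoothed ranks. It would also be useful to know how much misspecification a given feature distribution can tolerate before cycles appear.

## A Appendix

### A.1 Additional Proofs

We use Shilnikov's theorem (Shilnikov, 1965; Tresser, 1984). Suppose a smooth field in $\mathbb R^3$ has an orbit homoclinic to an equilibrium with eigenvalues $\lambda$ and $-a\pm ib$, where $0<a<\lambda$ and $b\ne0$. Then the field has a horseshoe.

**Proposition A.1 (A scalar equation with a horseshoe).** *For some smooth $\varphi$, the equation $x'''=x+\varphi(x',x'')$ has a horseshoe.*

*Proof.* Our $\varphi$ will vanish near the origin. The eigenvalues there are then $1$ and $-\frac12\pm i\frac{\sqrt3}2$, so it suffices to construct a homoclinic orbit. We first construct its derivative $z=x'$.

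Let $z_*$ solve $z_*''+z_*'+z_*=0$ with $z_*(0)=1$ and $z_*'(0)=0$. Its successive extrema are $1,-c,c^2,\dots$, where $c=\exp(-\pi/\sqrt3)<\frac12$. The curve $(z_*,z_*')$ is a spiral without self-intersections, and $\int_0^\infty z_*=1$.

Build a smooth function $z$ from five consecutive pieces:

1. Follow a time shift of $\exp(t)$ from $t=-\infty$ until $z=\frac12$.
2. Increase with $z'>0$, joining $z_*$ shortly before its maximum.
3. Follow $z_*$ until it falls to $-c/2$.
4. Decrease to $-3c/4$ with $z'<0$, possibly more slowly than $z_*$.
5. Continue along the corresponding time shift of $z_*$.

Without slowing in the fourth piece, $\int_{\mathbb R}z>0$. Slowing lowers this integral continuously and without bound, so we can arrange $\int_{\mathbb R}z=0$. Set $x(t)=\int_{-\infty}^tz$. Then $(x,x',x'')$ tends to zero at both ends, and $x'''=x$ on the first and last pieces.

On the three middle pieces, $(z,z')$ traces a compact embedded arc that avoids the origin. We check that it meets neither tail except at its endpoints.

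- Where $z'\ge0$, the arc has $z\ge\frac12$, while the tails have $z<\frac12$.
- The falling part of the third piece lies on the spiral, which does not cross itself.
- The fourth piece has $-3c/4\le z\le-c/2$. The falling parts of the final tail have $z<-3c/4$ or $z\ge-c^3>-c/2$.

The smooth function $x'''-x$ vanishes on both tails. Using a thin tubular neighborhood of a slightly longer arc, we can therefore write it as $\varphi(z,z')$ for a smooth $\varphi$ that vanishes on the tails and near the origin. The function $x$ is the required homoclinic solution. ∎
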